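# Which Tests Survive Broken Commitments?

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who pays for every sample, and is rewarded only if a fixed-horizon test succeeds, will abandon unpromising experiments and start new ones. This leaves the level of each test intact, but it makes false discoveries cheaper. We ask: *What is the most powerful test under which no rule for abandoning an experiment makes an ineffective treatment profitable?* We call such tests *break-proof* and prove a Neyman–Pearson lemma for them. For one-sided problems in i.i.d. exponential families, we show that a uniformly most powerful break-proof test exists. It is an alpha-spending test, with error spent in proportion to cost, *run on the data in reverse order*. We then compute the price of this protection for unit-variance Gaussian outcomes and equal costs, when the cost-to-reward ratio $\alpha$ tends to zero, the horizon is much larger than $\log(1/\alpha)$, and power is moderate. The best break-proof test that ignores arrival order has the power of an ordinary Z-test at level $\alpha/\log(1/\alpha)$. Ours attains $e$ times that level. Finally, for fixed $\alpha$ and unknown outcome distributions of bounded kurtosis, we give exactly break-proof tests that asymptotically match the Gaussian optimum against local alternatives.

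## 1 Introduction

Hüyük, Qian and van der Schaar (2023) introduced the *optimal commitment problem* (OCP). A meta-experimenter pays for an experiment one subject at a time, and is rewarded only if it reaches its horizon and meets a success criterion. At any moment, they may break this commitment and start another experiment, for instance on a narrower population.

That freedom raises a question about error control. Hüyük et al. observe that each experiment keeps its level, and that the family-wise error rate can be controlled by capping the number of experiments. A cap, however, charges an experiment dropped after three subjects as much as one dropped after three hundred. They also take the success criterion as given, and leave its adaptation to future work.

Without a cap, the natural quantity to control is the *cost of a false discovery*. If an experiment costs a fraction $\alpha$ of the reward, then a level-$\alpha$ test makes an ineffective treatment unprofitable (Tetenov, 2016). This reasoning fails once commitments can be broken. Take a long experiment with a one-sided 5% Z-test, and restart it whenever the running mean is not positive. Under the null, this produces about 2.6 times as many false discoveries per subject as completing every experiment (Section 3).

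Lowering the level repairs this, but the result is not optimal. The optimal criterion reads the data from the last subject to the first, and declares success if any final stretch is significant. Early data can therefore never rule out success. An experimenter with an ineffective treatment always retains enough hope to pay for the remaining subjects, and gains nothing by leaving.

**Contributions** We make three contributions.

1. We define break-proof criteria and show that they bound expected false discoveries by expected spending, for every policy and any number of experiments (Section 2).
2. We find the most powerful break-proof criterion for a simple null and any absolutely continuous alternative, allowing dependent data and unequal costs (Theorem 1). In i.i.d. exponential families it is uniformly most powerful for one-sided hypotheses. It also maximizes the utility of a single commitment to an effective treatment (Theorem 2).
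3. For Gaussian outcomes and small $\alpha$, we obtain sharp constants for the failure of the Z-test, for the price of protection, and for the value of arrival order (Proposition 3, Theorem 3). We also extend the construction to unknown distributions of bounded kurtosis (Theorem 4).

## 2 Break-proof success criteria

**Experiments** An experiment collects records $z_1,\dots,z_\tau$ in a standard Borel space. In OCP, $z_t=(x_t,y_t)$ consists of a subject's atomic-population and outcome. A record can also be a batch of subjects. Let $\mathcal F_t=\sigma(z_1,\dots,z_t)$. A *success criterion* is an $\mathcal F_\tau$-measurable $\rho\in[0,1]$, the probability of declaring success.

**Costs** Record $t$ has a deterministic cost $C_t>0$, paid before it is seen. Any set-up cost is included in $C_1$. Success pays $R$. We write
$$a_t=C_t/R,\qquad A_t=a_1+\dots+a_t,\qquad \alpha=A_\tau,$$
and assume $\alpha<1$.

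**Breaking a commitment** The meta-experimenter collects $T$ records, where $T\in\{0,\dots,\tau\}$ is a stopping time, so that $\{T\ge t\}\in\mathcal F_{t-1}$. Their utility, in units of $R$, is $\rho\,\mathbb 1\{T=\tau\}-A_T$.

**Definition.** A criterion $\rho$ is *break-proof* under a law $P$ if
$$\mathbb E_P[\rho\,\mathbb 1\{T=\tau\}]\le \mathbb E_P[A_T]\quad\text{for every stopping time }T. \tag{1}$$
It is break-proof for a composite null if (1) holds under every null law.

Taking $T=\tau$ shows that a break-proof criterion has level $\alpha$. Although (1) concerns one experiment, it controls all of OCP.[^1]

**Proposition 1 (Error control).** *Let a policy start, pause, resume and abandon any number of experiments. Suppose that, given everything observed so far, the next record of each experiment has the law it has given that experiment's own earlier records. Suppose every experiment with a true null uses a criterion that is break-proof under its law, with the same $R$. Then*
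$$\mathbb E[\text{number of false discoveries}]\le \mathbb E[\text{cost spent on true nulls}]/R .$$

In particular, a total budget $B$ gives a family-wise error rate of at most $B/R$. Abandoned experiments need not be counted or reported. Conversely, if a criterion fails (1), a single experiment violates the bound. The number $R$ can be the actual reward, or any price that a regulator wishes to put on a false discovery.

**Objective** We maximize the power $\mathbb E_Q[\rho]$ under an alternative $Q$, subject to (1) under the null. Allowing early declarations of success cannot increase this maximum. Postponing such a declaration to time $\tau$ preserves power and only raises the experimenter's costs.

[^1]: All proofs are in Appendix A.

## 3 Warm-up: Why does the Z-test fail?

We first identify what a criterion must do if it is to use its whole error budget.

**Proposition 2 (Reserve).** *If $\mathbb E_P[\rho]=\alpha$, then $\rho$ is break-proof under $P$ if and only if $\mathbb E_P[\rho\mid\mathcal F_t]\ge \alpha-A_t$ almost surely for every $t<\tau$.*

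Intuitively, completing the experiment exactly breaks even, so any history at which quitting is attractive creates a profit. The remaining chance of success must always cover the remaining cost.

Now let $y_t\sim\mathcal N(\theta,1)$ independently, with law $P_\theta$, and let $a_t=\alpha/\tau$. Put $S_t=y_1+\dots+y_t$ and $Z=S_\tau/\sqrt\tau$. Write $f$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

For $\tau\ge2$, the level-$\alpha$ Z-test fails Proposition 2, because a bad start makes success arbitrarily unlikely. To measure the failure, define
$$\Lambda(u)=\sup_{T:\ \mathbb E_0T>0}\ \frac{\tau\,P_0(Z>u,\ T=\tau)}{\mathbb E_0T}.$$
This is the largest long-run number of false discoveries per $\tau$ subjects. The test $\mathbb 1\{Z>u\}$ is break-proof under $P_0$ exactly when $\Lambda(u)\le\alpha$.

For example, break as soon as $S_t\le0$. The walk stays positive for $t$ steps with probability asymptotic to $(\pi t)^{-1/2}$ (Feller, 1971, Ch. XII). Given that it stays positive to the end, $Z$ has limiting tail $e^{-u^2/2}$ for $u>0$ (Iglehart, 1974). Hence the ratio above tends to $e^{-u^2/2}/2$ as $\tau\to\infty$. At $u=1.645$, this is $0.129$ instead of $0.05$. At stricter levels, the inflation is unbounded.

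**Proposition 3 (Leakage).** *If $u\to\infty$ and $\tau/u^2\to\infty$, then $\Lambda(u)\sim (u^2/2)\,\bar\Phi(u)$.*

Thus the best restart rule inflates the rate of a level-$\alpha$ Z-test by a factor asymptotic to $\log(1/\alpha)$. Intuitively, a path that ends in a false discovery behaves as though its drift were $u/\sqrt\tau$. About $\tau/u^2$ subjects suffice to notice that this drift is absent.

## 4 The most powerful criterion: Backward spending

Proposition 2 suggests letting each payment $a_t$ buy its own share of the rejection region, with probability $a_t$ *whatever happened before time $t$*. The last payment is the most constrained, so we allocate it first.

**Construction** Fix a law $P$ and a real statistic $S$, such as the likelihood ratio. For $t=\tau,\dots,1$, define
$$w_t=\prod_{s>t}(1-q_s),\qquad q_t=\mathbb 1\{S>\xi_t\}+\gamma_t\mathbb 1\{S=\xi_t\},\qquad \delta_t=w_tq_t .$$
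Here $\xi_t\in\mathbb R$ and $\gamma_t\in[0,1]$ are $\mathcal F_{t-1}$-measurable and are chosen so that
$$\mathbb E_P[\delta_t\mid\mathcal F_{t-1}]=a_t. \tag{2}$$
The *backward spending criterion* is
$$\rho^*=\sum_{t=1}^\tau\delta_t=1-\prod_{t=1}^\tau(1-q_t).$$

**Theorem 1 (Neyman–Pearson lemma).** *For every $P$ and $S$, the construction is possible, and the following hold.*

*(i) $\rho^*$ is break-proof under $P$, and $\mathbb E_P[\rho^*]=\alpha$.*

*(ii) For every $u\in\mathbb R$, with the maximum taken over criteria that are break-proof under $P$,*
$$\mathbb E_P[\rho^*\mathbb 1\{S>u\}]=\max_{\rho}\mathbb E_P[\rho\,\mathbb 1\{S>u\}]=\min_T\big\{\mathbb E_P[A_T]+P(S>u,\ T<\tau)\big\}. \tag{3}$$
*The minimum is attained by $T_u$, the first $t\in\{0,\dots,\tau-1\}$ with $\xi_{t+1}\le u$, or $\tau$ if there is none.*

*(iii) If $dQ/dP$ is a non-decreasing function of $S$, then $\rho^*$ maximizes $\mathbb E_Q[\rho]$ among criteria that are break-proof under $P$.*

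Intuitively, every rule for breaking a commitment limits how much of the event $\{S>u\}$ a criterion can accept. Backward spending meets the tightest limit for all $u$ simultaneously. Taking $S=dQ/dP$ solves the problem for any $Q\ll P$, and $\tau=1$ gives the classical lemma.

Equation (3) also says that $T_u$ maximizes the meta-experimenter's utility under $P$ when the criterion is $\mathbb 1\{S>u\}$. So deciding when to break a commitment and designing the best criterion are dual problems.

**Monotone models** Suppose the records are i.i.d. from an unknown law $\Omega$, and each has a real score $y_t=y(z_t)$. We call the model *monotone* if there is a reference law $F$ such that:

- under every null law, the score is stochastically no larger than $F$;
- every alternative satisfies $d\Omega/d\Omega_0\propto e^{\theta y}$, for some $\theta>0$ and some null $\Omega_0$ under which $y\sim F$.

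This covers one-sided problems in all one-parameter exponential families. It covers the sign test with an otherwise unknown outcome distribution.

It also covers OCP with outcomes $\mathcal N(\theta_x,1)$ in a population $X$, in two ways. With random arrivals, we can test "$\theta_x\le0$ for all $x\in X$" against a common positive effect. If each record is a batch with exactly the population's proportions, we can test whether the average effect $\bar\theta_X$ is positive, under arbitrary heterogeneity.

Take $S=y_1+\dots+y_\tau$. By independence, (2) is solved by $\xi_t=y_1+\dots+y_{t-1}+b_t$ with constants $b_t$ and $\gamma_t$. The criterion becomes the following algorithm.

> **Algorithm 1** Backward spending
>
> 1. Let $B_t=y_t+y_{t+1}+\dots+y_\tau$.
> 2. Before the experiment, for $t=\tau,\dots,1$, choose $b_t$ so that, for i.i.d. scores from $F$,
> $$P\big(B_t>b_t,\ \ B_s\le b_s\text{ for all }s>t\big)=C_t/R .$$
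> If $F$ has atoms, randomize at $B_t=b_t$ as in (2).
> 3. Once the experiment is complete, declare success if $B_t>b_t$ for some $t$, using the same randomization at ties.

Step 2 is the usual alpha-spending computation (Lan and DeMets, 1983), applied to the reversed sequence. For two Gaussian records with equal costs and $\alpha=0.05$, success means $y_2>1.96$ or $(y_1+y_2)/\sqrt2>1.81$, to two decimals.

**Theorem 2 (Uniform optimality).** *In a monotone model, Algorithm 1 is break-proof for the null. Moreover, for every alternative $Q$ and every criterion $\rho$ that is break-proof for the null:*

*(i) $\mathbb E_Q[\rho]\le\mathbb E_Q[\rho^*]$.*

*(ii) If $F$ is atomless, equality in (i) forces $\rho=\rho^*$ almost surely under $Q$.*

*(iii) For every stopping time $T$, we have $\mathbb E_Q[\rho\,\mathbb 1\{T=\tau\}-A_T]\le \mathbb E_Q[\rho^*]-\alpha$.*

Part (iii) concerns a single commitment to an effective treatment. Among all break-proof criteria and all stopping rules, the best pair is to use $\rho^*$ and never break. This holds for every effect size, and hence for every prior over the alternatives.

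Part (ii) has a striking consequence for Gaussian data with $\tau\ge2$. For large $M$, the criterion $\rho^*$ succeeds near $(-2M,0,\dots,0,M)$ and fails near its reversal. So *every break-proof criterion that ignores arrival order is strictly less powerful at every $\theta>0$*. The sample mean is sufficient for $\theta$, but it is not sufficient for this problem.

## 5 Related work

**Testing with incentives** Tetenov (2016) proposed setting the level equal to the cost-to-reward ratio. Bates et al. (2022) characterize contracts that deter null agents through e-values, and recover the likelihood-ratio test for a single round. They also treat several rounds with per-round costs, where the agent's choice is computed by dynamic programming. Chugg et al. (2026) characterize sequential contracts with an entry cost through e-processes. Artola Velasco et al. (2026) optimize subsidies for an agent who may opt out of a sequential test. McCloskey and Michaillat (2022) raise critical values to account for repeated complete experiments.

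Condition (1) is the deterrence requirement of this literature, placed in the setting of OCP. To our knowledge, its optimal test, the uniform optimality of that test, and its price are new. Table 1 summarizes the comparison.

**Table 1: Design problems that deter a null agent.**

| Reference | Costs | Agent may quit? | Result |
|---|---|---|---|
| Tetenov (2016) | Up front | No | Choice of level |
| Bates et al. (2022), one round | Up front | No | E-values; likelihood-ratio test |
| Bates et al. (2022), several rounds | Per round | Yes | Valid contracts; dynamic programming |
| Chugg et al. (2026) | Up front | Yes | E-processes; agent's stopping rule |
| This paper | Per record | Yes | Uniformly most powerful test in monotone models |

**Optimal stopping** The closest mathematical precedent is Ekström and Janson (2016). They show that the inverse first-passage problem for Brownian motion is solved by an optimal stopping problem with the time-reversed boundary. For Gaussian walks, the equality of the outer terms in (3) and the optimality of $T_u$ are essentially their Theorems 2.6 and 2.7. We prove (3) by a pathwise identity valid for any law, and use the stopping problem to bound every competing test. The construction is in the spirit of Edmonds' (1970) greedy algorithm and of the representation theorem of Bank and El Karoui (2004).

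**Sequential testing** Statistics built from final stretches of data go back to Page (1954). The e-detectors of Shin et al. (2023) satisfy an inequality of the same form as (1), with the aim of detecting changes. In McClellan (2022), an optimal approval threshold depends on the running minimum of the evidence, much as $\rho^*$ depends on $\min_t\xi_t$. There, the purpose is to keep an agent experimenting.

## 6 Performance

We now measure what protection costs, using the Gaussian setting of Section 3 with null $\theta\le0$. The *equivalent level* of a criterion at $\theta$ is the level at which an ordinary Z-test has the same power. Without the option to break, the optimal equivalent level is $\alpha$. Call a criterion *order-blind* if it is invariant under permutations of $y_1,\dots,y_\tau$.

**Theorem 3 (Price of protection).** *Let $\ell=\log(1/\alpha)$. Suppose $\alpha\to0$, $\tau/\ell\to\infty$, and $\theta\sqrt\tau=\sqrt{2\ell}+O(1)$.*

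*(i) The equivalent level of $\rho^*$ is $(e+o(1))\,\alpha/\ell$.*

*(ii) The supremum of the equivalent levels of order-blind break-proof criteria is $(1+o(1))\,\alpha/\ell$. Z-tests attain this asymptotically.*

The condition on $\theta$ is the range in which power stays away from zero and one. Intuitively, protection is cheap. For a given power, the required value of $\theta^2\tau$ is about $2\ell$, and it rises by only $2\log\ell-2+o(1)$. Arrival order is worth a factor of $e$: at asymptotically equal equivalent levels, backward spending makes a false discovery $e$ times as expensive as the best order-blind criterion does.

**Unknown outcome distributions** The thresholds for very short final stretches depend on the tails of $F$. Batching removes this dependence. Let $\beta_\tau(\alpha,d)$ be the Gaussian power of $\rho^*$ at $\theta\sqrt\tau=d$. Let $\mathcal P_\kappa$ contain all outcome laws with mean $\theta\in\mathbb R$, variance $\sigma^2\in(0,\infty)$, and $\mathbb E(y-\theta)^4\le\kappa\sigma^4$.

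**Theorem 4 (Unknown distributions).** *Fix $\alpha\in(0,1)$, $\kappa\ge3$ and $\bar d<\infty$. Suppose records are i.i.d. and costs are equal. There are criteria $\rho_\tau$, break-proof under every outcome law in $\mathcal P_\kappa$ with $\theta\le0$, such that*
$$\liminf_{\tau\to\infty}\ \inf\Big\{\mathbb E[\rho_\tau]-\beta_\tau(\alpha,\theta\sqrt\tau/\sigma)\Big\}\ge0 .$$
*The infimum is over laws in $\mathcal P_\kappa$ with $0<\theta\sqrt\tau/\sigma\le\bar d$.*

The guarantee (1) is exact here, and only the power statement is asymptotic. Since $\mathcal P_\kappa$ contains all Gaussians, Theorem 2 shows that the benchmark cannot be exceeded at those laws. The theorem covers the null $\bar\theta_X\le0$ in OCP with random arrivals, whenever the pooled outcome has kurtosis at most $\kappa$.

## 7 Conclusion

Breaking commitments is compatible with error control for any number of experiments, provided the success criterion is chosen accordingly. In monotone models, the best choice is alpha spending in reverse.

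Two limitations remain. First, the start of a submitted experiment and the order of its records must be verifiable, and the regulator must know the costs or lower bounds on them. Second, Theorem 2(iii) concerns one commitment with an effective treatment. Proposition 1 controls errors under every switching policy, but we do not identify the best such policy.

## A Proofs

For a criterion $\rho$ and a law $P$, define the value process
$$V_\tau=\rho,\qquad V_{t-1}=\max\{0,\ \mathbb E[V_t\mid\mathcal F_{t-1}]-a_t\}.$$
It takes values in $[0,1]$. By backward induction, $V_0=\max_T\mathbb E[\rho\mathbb 1\{T=\tau\}-A_T]$. So $\rho$ is break-proof exactly when $V_0=0$.

### A.1 Proof of Proposition 1

After $n$ records in total, let $W_n$ be the sum of the current values $V$ of all started experiments with true nulls. A new experiment enters with value zero. Collecting record $t$ of such an experiment increases $W$ by at most $a_t$ in conditional expectation, and other records leave $W$ unchanged.

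Hence $\mathbb E[W_n]$ is at most the expected cost spent on true nulls so far, divided by $R$. Values are non-negative, and a completed experiment has value $\rho$. So $\mathbb E[W_n]$ bounds the expected number of false discoveries so far. Let $n\to\infty$ and use monotone convergence. □

### A.2 Proof of Proposition 2

Since $\mathbb E[\rho]=\alpha$,
$$\mathbb E[\rho\mathbb 1\{T=\tau\}-A_T]=\sum_{t<\tau}\mathbb E\big[\mathbb 1\{T=t\}\,(\alpha-A_t-\mathbb E[\rho\mid\mathcal F_t])\big].$$
The stated condition makes every term non-positive. If it fails at some $t$, stop at $t$ on the event where it fails, and otherwise complete the experiment. The sum is then positive. □

### A.3 Proof of Theorem 1

*Existence.* Suppose (2) holds for all $s>t$. Since $w_t=1-\sum_{s>t}\delta_s$,
$$\mathbb E[w_t\mid\mathcal F_{t-1}]=1-\sum_{s>t}a_s>a_t .$$
Using a regular conditional law, let $J(x)=\mathbb E[w_t\mathbb 1\{S>x\}\mid\mathcal F_{t-1}]$. This function is right-continuous and decreases from a value above $a_t$ to zero. Take
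$$\xi_t=\inf\{x:J(x)\le a_t\},\qquad \gamma_t=\frac{a_t-J(\xi_t)}{J(\xi_t-)-J(\xi_t)},$$
with $0/0=0$. Then (2) holds at $t$.

*(i)* By (2), $\mathbb E[\rho^*]=\alpha$. Since $\{T\ge t\}\in\mathcal F_{t-1}$,
$$\mathbb E[\rho^*\mathbb 1\{T=\tau\}]\le\mathbb E\sum_{t\le T}\delta_t=\sum_ta_tP(T\ge t)=\mathbb E[A_T]. \tag{4}$$

*(ii)* For any break-proof $\rho$ and any $T$,
$$\mathbb E[\rho\mathbb 1\{S>u\}]\le\mathbb E[A_T]+\mathbb E[\rho\mathbb 1\{S>u,\,T<\tau\}]\le\mathbb E[A_T]+P(S>u,\,T<\tau). \tag{5}$$
It remains to show equality for $\rho^*$ and $T_u$. Note that $T_u$ is a stopping time, because $\xi_{t+1}$ is $\mathcal F_t$-measurable. We claim that, on every path,
$$\rho^*\mathbb 1\{S>u\}=\sum_{t\le T_u}\delta_t+\mathbb 1\{S>u,\,T_u<\tau\}. \tag{6}$$

If $T_u=\tau$, then every $\xi_t$ exceeds $u$. So $\delta_t>0$ implies $S\ge\xi_t>u$, and both sides equal $\sum_t\delta_t$.

If $T_u=k<\tau$, then $\xi_{k+1}\le u$. Thus $S>u$ implies $q_{k+1}=1$ and $\rho^*=1$. For $t\le k$, the inequality $q_t>0$ implies $S\ge\xi_t>u$, hence $q_{k+1}=1$ and $w_t=0$. So $\delta_t=0$ for all $t\le k$, and both sides equal $\mathbb 1\{S>u\}$.

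Taking expectations in (6) and using the equalities in (4) proves (3).

*(iii)* Write $dQ/dP=g(S)$, so that $\mathbb E_Q[\rho]=\int_0^\infty\mathbb E_P[\rho\mathbb 1\{g(S)>v\}]\,dv$. Each event $\{g(S)>v\}$ is a monotone limit of events $\{S>u\}$. By (ii), $\rho^*$ maximizes the integrand for every $v$. □

### A.4 Proof of Theorem 2

**Lemma 1.** *In a monotone model, let $\rho$ be a coordinatewise non-decreasing function of the scores that is break-proof for i.i.d. scores from $F$. Then $\rho$ is break-proof under every null.*

*Proof.* Under $F$, the value process has the form $v_t(y_1,\dots,y_t)$, where $v_\tau=\rho$ and $v_{t-1}=\max\{0,\int v_t\,dF-a_t\}$. By induction, each $v_t$ is non-decreasing, and $v_0=0$ by assumption. Under any null, stochastic ordering gives $\mathbb E[v_t\mid\mathcal F_{t-1}]\le v_{t-1}+a_t$. So $v_t-A_t$ is a supermartingale started at zero, and optional stopping gives (1). □

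In Algorithm 1, each $q_t$ is a non-decreasing function of $y_t,\dots,y_\tau$. Hence Theorem 1(i) and Lemma 1 show that $\rho^*$ is break-proof for the null.

Fix an alternative $Q$, and let $P=\Omega_0^{\otimes\tau}$ be its associated null. Then $dQ/dP=g(S)$ with $g(u)\propto e^{\theta u}$.

*(i)* This is Theorem 1(iii).

*(ii)* We have $\mathbb E_Q[\rho]=\int\mathbb E_P[\rho\mathbb 1\{S>u\}]\,g'(u)\,du$ with $g'>0$. Equal power therefore forces $\rho$ to attain the maximum in (3) for almost every $u$. By right-continuity, it does so for every $u$.

Equality in (5) with $T=T_u$ gives $\rho=1$ almost surely on $\{\min_t\xi_t\le u<S\}$. Taking the union over rational $u$ gives $\rho=1$ almost surely on $\{S>\min_t\xi_t\}$. Ties have probability zero, so $\rho^*$ is almost surely the indicator of this event. Thus $\rho\ge\rho^*$. Since $\mathbb E_P[\rho]\le\alpha=\mathbb E_P[\rho^*]$, the two criteria agree almost surely.

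*(iii)* Given $\rho$ and $T$, define
$$\rho'=\rho\mathbb 1\{T=\tau\}+\sum_{s>T}\delta_s\in[0,1].$$
For any stopping time $T'$, the event $\{T<s\le T'\}$ lies in $\mathcal F_{s-1}$. Hence
$$\mathbb E_P[\rho'\mathbb 1\{T'=\tau\}]\le\mathbb E_P[\rho\mathbb 1\{T\wedge T'=\tau\}]+\mathbb E_P\sum_{T<s\le T'}\delta_s\le\mathbb E_P[A_{T'}].$$
So $\rho'$ is break-proof under $P$, and $\mathbb E_Q[\rho']\le\mathbb E_Q[\rho^*]$.

For each $t$, the sum $\sum_{s>t}\delta_s=1-\prod_{s>t}(1-q_s)$ is a non-decreasing function of $y_{t+1},\dots,y_\tau$, with $P$-mean $\alpha-A_t$. Exponential tilting by $\theta>0$ makes scores stochastically larger. So the $Q$-mean of this sum given $\mathcal F_t$ is at least $\alpha-A_t$. Therefore
$$\mathbb E_Q[\rho']\ge\mathbb E_Q[\rho\mathbb 1\{T=\tau\}]+\alpha-\mathbb E_Q[A_T],$$
which proves (iii). □

### A.5 Proof of Proposition 3

We use two standard facts. First, $\bar\Phi(u+s)\le e^{-us}\bar\Phi(u)$ for $u,s\ge0$. Second, $\bar\Phi(u)\sim f(u)/u$ as $u\to\infty$.

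**Lemma 2 (A breaking rule).** *For $c,h>0$, put $\mu=c/\sqrt\tau$ and $\varepsilon=\mu+\mu^2/2$. Let $T^h=\min\{t\ge1:S_t\le\mu t/2-h/\mu\}\wedge\tau$. Then, for every real $u$,*
$$\mathbb E_0T^h\le\frac{2\tau(h+\varepsilon)}{c^2},\qquad P_0(Z>u,\ T^h<\tau)\le e^h\,\bar\Phi(u+2h/c).$$

*Proof.* The walk $\mu t/2-S_t$ has increments $X\sim\mathcal N(\mu/2,1)$. Normal laws have decreasing mean residual life, so its mean overshoot of $h/\mu$ is at most $\mathbb E[X\mid X\ge0]\le\mu/2+1$. Wald's identity gives the first bound.

For the second, write $S_t=\sqrt\tau\,W_{t/\tau}$ for a Brownian motion $W$. If $T^h<\tau$, then $W$ touches the line $s\mapsto cs/2-h/c$ on $[0,1]$. Given $W_1=x$, the Brownian bridge formula bounds the probability of this by
$$\exp\{-2(h/c)(x-c/2+h/c)\}=e^hf(x+2h/c)/f(x).$$
Integrate against $f(x)$ over $x>u$. □

**Lemma 3 (No rule does better).** *There is a function $\eta=\eta(u)\ge0$, tending to zero as $u\to\infty$, such that for all large $u$, all $\tau\ge u^2$ and every $T$,*
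$$P_0(Z>u,\ T=\tau)\le(1+\eta)\,\bar\Phi(u)\,(1-e^{-H}),\qquad H=(1+\eta)\,\frac{u^2\,\mathbb E_0T}{2\tau}.$$

*Proof.* Put $\mu=u/\sqrt\tau$, $m=\lceil\tau/u\rceil$ and $E=\{T\ge m\}$. Then $m/\tau\le2/u$. The event $E$ contains $\{T=\tau\}$ and belongs to both $\mathcal F_m$ and $\mathcal F_T$.

We have $dP_0/dP_\mu=e^{-u^2/2}e^{-u(Z-u)}$. Given $\mathcal F_m$, the density of $Z$ under $P_\mu$ is at most $(2\pi(1-m/\tau))^{-1/2}$. Hence
$$P_0(Z>u,\ E)\le P_\mu(E)\,\frac{f(u)}{u\sqrt{1-2/u}}. \tag{7}$$

By Wald's identity, the relative entropy of $P_0$ with respect to $P_\mu$ on $\mathcal F_T$ is $\mu^2\mathbb E_0T/2$. This is at least $\mathbb E_0[\chi]-\log\mathbb E_\mu[e^\chi]$ for any bounded $\mathcal F_T$-measurable $\chi$. Taking $\chi=-\sqrt u\,\mathbb 1_E$ gives
$$\mu^2\mathbb E_0T/2\ge-\sqrt u\,P_0(E)-\log\big(1-(1-e^{-\sqrt u})P_\mu(E)\big).$$
Markov's inequality gives $P_0(E)\le u\,\mathbb E_0T/\tau$. Therefore
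$$(1-e^{-\sqrt u})\,P_\mu(E)\le1-\exp\{-(u^2/2+u^{3/2})\,\mathbb E_0T/\tau\}.$$
Combine this with (7). □

Since $1-e^{-H}\le H$, Lemma 3 gives $\Lambda(u)\le(1+\eta)^2(u^2/2)\bar\Phi(u)$. Lemma 2 with $c=u$ gives
$$\Lambda(u)\ge\frac{u^2}{2}\,\bar\Phi(u)\,\frac{1-e^{-h}}{h+\varepsilon}.$$
Here $\varepsilon\to0$, so taking $h=\sqrt\varepsilon$ completes the proof. □

### A.6 Proof of Theorem 3

Let $c$ be the large solution of $(c^2/2)\bar\Phi(c)=\alpha$. Put $p=\bar\Phi(c)$, $d=\theta\sqrt\tau$ and $\mu=c/\sqrt\tau$. Then
$$c=\sqrt{2\ell}+o(1),\qquad p\sim\alpha/\ell,\qquad d-c=O(1),\qquad \mu\to0 .$$
Also $\bar\Phi(c-x/c)\sim pe^x$ uniformly for bounded $x$. So, for fixed $k$, a power of $\Phi(d-c)+(k+o(1))f(d-c)/c$ corresponds to the equivalent level $(e^k+o(1))\,p$.

*(i)* Let $M(u)=\mathbb E_0[\rho^*\mathbb 1\{Z>u\}]$. By (3),
$$M(u)=\min_T\Big\{\frac{pc^2}{2\tau}\,\mathbb E_0T+P_0(Z>u,\ T<\tau)\Big\}.$$
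For $x>0$, Lemma 2 with $h=x$ gives
$$M(c-x/c)\le p(x+\varepsilon)+e^x\bar\Phi(c+x/c)\le p(1+x+\varepsilon). \tag{8}$$
For $x\le0$, we have $M(c-x/c)\le\bar\Phi(c-x/c)\le pe^x$.

For a lower bound, fix $x\in\mathbb R$ and put $u=c-x/c$. Take any $T$, with $H$ as in Lemma 3. The first term in the minimum is $(1+o(1))pH$, and the second is at least $\bar\Phi(u)(e^{-H}-\eta)$. The error terms do not depend on $T$. Hence
$$\liminf \frac{M(c-x/c)}{p}\ge\min_{H\ge0}\,(H+e^{x-H})=\begin{cases}1+x,&x>0,\\ e^x,&x\le0.\end{cases}$$
This matches the upper bounds. Thus
$$\Delta(x):=\frac{M(c-x/c)-\bar\Phi(\max\{c,\ c-x/c\})}{p}\ \longrightarrow\ \max\{x,0\}.$$

By Proposition 3, the Z-test with threshold $c+1/c$ is eventually break-proof under $P_0$. By (3), we then have $M(u)=\bar\Phi(u)$ for all $u\ge c+1/c$. So $\Delta(x)=0$ for $x\le-1$. For $x>-1$, the upper bounds give $|\Delta(x)|\le2+|x|$ eventually.

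Let $L(u)=e^{du-d^2/2}$, so that $dP_\theta/dP_0=L(Z)$. The power of $\rho^*$ is $\int M\,dL$, and $\Phi(d-c)=\int\bar\Phi(\max\{c,u\})\,dL(u)$. Substituting $u=c-x/c$ gives
$$\mathbb E_\theta[\rho^*]-\Phi(d-c)=pL(c)\,\frac dc\int\Delta(x)e^{-xd/c}\,dx .$$
By dominated convergence, the integral tends to $\int_0^\infty xe^{-x}dx=1$. Finally, $pL(c)\sim f(d-c)/c$. This is the case $k=1$.

*(ii)* For every fixed $r<1$, the Z-test of level $rp$ is eventually break-proof for the null, by Proposition 3 and Lemma 1. This gives the lower bound.

For the upper bound, let $\rho$ be order-blind and break-proof. Fix $\lambda\in(0,1/2)$, and fix $h>0$ small enough that
$$s:=1-e^{-(1-\lambda)h}-\lambda h>0 .$$
Put $n=\lfloor\tau/2\rfloor$. Let $T=T^h$ if $T^h\le n$, and $T=\tau$ otherwise. We have
$$P_0(T^h>n)\le P_0(S_n>\mu n/2-h/\mu)=o(c^{-2}).$$
So Lemma 2 gives $\mathbb E_0T\le2\tau(h+o(1))/c^2$, and (1) gives
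$$\mathbb E_0[\rho\mathbb 1\{T=\tau\}]\le p\,(h+o(1)). \tag{9}$$

Let $\mathcal G$ be generated by the order statistics of the outcomes. Given $\mathcal G$, the arrival order is uniformly random under both $P_0$ and $P_\theta$, so we use the same conditional probabilities for both. Define
$$U_t=e^{-(1-\lambda)\mu(y_t-\mu/2)},\qquad \bar U_t=\frac1{\tau-t}\sum_{j>t}U_j,\qquad \mathcal E=\{\bar U_t\le1\text{ for all }0\le t<n\}.$$
Then $\mathbb E[U_{t+1}\mid\mathcal G\vee\mathcal F_t]=\bar U_t$. So $\prod_{j\le t}U_j$, stopped when $\bar U_t$ first exceeds one, is a non-negative supermartingale started at one. On $\mathcal E\cap\{T^h\le n\}$, it reaches $e^{(1-\lambda)h}$. The maximal inequality gives
$$P(T<\tau\mid\mathcal G)\le e^{-(1-\lambda)h}+P(\mathcal E^c\mid\mathcal G). \tag{10}$$

Since $\theta\sim\mu\to0$, the Gaussian moment generating function gives
$$1-\mathbb E_\theta U_1\sim\lambda(1-\lambda)\mu^2/2,\qquad \operatorname{Var}_\theta U_1=O(\mu^2).$$
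On $\mathcal E^c$, some partial sum of $U_\tau-\mathbb E_\theta U_1,\ U_{\tau-1}-\mathbb E_\theta U_1,\dots$ exceeds $(\tau/2)(1-\mathbb E_\theta U_1)$. Kolmogorov's inequality yields $P_\theta(\mathcal E^c)=O(1/(\tau\mu^2))=O(c^{-2})$.

By Markov's inequality, the event $\mathcal K=\{P(\mathcal E^c\mid\mathcal G)\le\lambda h\}$ has $P_\theta(\mathcal K^c)=O(c^{-2})$. On $\mathcal K$, (10) gives $P(T=\tau\mid\mathcal G)\ge s$. Since $\rho$ is $\mathcal G$-measurable, (9) implies
$$\mathbb E_0[\rho\mathbb 1_{\mathcal K}]\le p\,(h/s+o(1)).$$

Apply the classical Neyman–Pearson lemma to $\rho\mathbb 1_{\mathcal K}$. The power of $\rho$ is at most that of a Z-test at level $p(h/s+o(1))$, plus $O(c^{-2})$. The additive term changes the equivalent level by a factor $1+o(1)$. All these bounds are uniform in $\rho$. Finally, $h/s\to1/(1-2\lambda)$ as $h\to0$, and we let $\lambda\to0$. □

### A.7 Proof of Theorem 4

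*Construction.* Fix $K\ge1$, and put $a=\alpha/\tau$ and $m=\lfloor\tau/(K+2)\rfloor$. Split the first $(K+2)m$ records into consecutive blocks of size $m$.

Block 1 is not used. Block 2 provides the sample standard deviation $\hat\sigma$. For $j=1,\dots,K$, let $Y_j$ be the sum of the outcomes in block $j+2$, divided by $\hat\sigma\sqrt m$.

Let $\rho$ be Algorithm 1 applied to $Y_1,\dots,Y_K$, with $F=\mathcal N(0,1)$ and spending $a'=\alpha/(K+3)$ per step. Set $\rho=0$ if $\hat\sigma=0$. Let $v_j$ be the associated value functions from Lemma 1. They are non-decreasing and take values in $[0,1]$, and $v_0=0$.

*Validity.* Let $E=\{|\hat\sigma/\sigma-1|\le m^{-1/4}\}$. Chebyshev's inequality gives $P(E^c)=O(m^{-1/2})$, uniformly over $\mathcal P_\kappa$.

Suppose $\theta\le0$, and condition on the first $j+1$ blocks. On $E$, the Berry–Esseen theorem bounds the conditional probability of $\{Y_j>x\}$ by $\bar\Phi(x)+\varepsilon_m$ for all $x$. Here $\varepsilon_m=O(m^{-1/4})$ uniformly. By monotonicity, the conditional mean of $v_j$ is then at most $v_{j-1}+a'+\varepsilon_m$.

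Since $ma\to\alpha/(K+2)>a'$, all sufficiently large $\tau$ satisfy $P(E^c)\le ma$ and $a'+\varepsilon_m\le ma$, uniformly over $\mathcal P_\kappa$.

For any $T$, let $I_j=\mathbb 1_E\,\mathbb 1\{T\ge(j+1)m\}$. This is determined by the first $j+1$ blocks, so
$$\mathbb E[v_jI_j]\le\mathbb E[v_{j-1}I_j]+ma\,P(T\ge(j+1)m).$$
The $I_j$ are non-increasing in $j$, so these inequalities telescope. Also, $\{T\ge m\}$ is independent of $E$. Therefore
$$\mathbb E[\rho\mathbb 1\{T=\tau\}]\le P(T\ge m)P(E^c)+\mathbb E[v_KI_K]\le ma\sum_{j=1}^{K+1}P(T\ge jm)\le a\,\mathbb E[T].$$

*Power.* Take any sequence of laws in $\mathcal P_\kappa$ with $\theta\sqrt\tau/\sigma\to d\in[0,\bar d]$. The vector $(Y_j)$ converges in distribution to independent $\mathcal N(d/\sqrt{K+2},1)$ variables. The success region is a finite union of half-spaces. Hence the power converges to
$$\beta_K\Big(\frac{K}{K+3}\,\alpha,\ \sqrt{\frac K{K+2}}\,d\Big).$$
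By a subsequence argument, the approximation is uniform.

We compare this limit with $\beta_\tau$ using three facts.

1. With $r=K\lceil\tau/K\rceil/\tau\to1$, we have $\beta_\tau(\alpha,d)\le\beta_K(r\alpha,\sqrt r\,d)$ once $r\alpha<1$. To see this, pad the Gaussian experiment to $r\tau$ records, which preserves (1). Replace its criterion by the conditional expectation given the $K$ block sums. Sufficiency preserves power. Stopping rules based on block sums are available in the original experiment, so the new criterion is break-proof under $P_0$. Now apply Theorem 1(iii).
2. For $s\in(0,1]$, we have $\beta_K(s\alpha,d)\ge s\,\beta_K(\alpha,d)$. Indeed, multiplying a criterion and all the $a_t$ by $s$ preserves (1).
3. The function $\beta_K$ is $1$-Lipschitz in $d$, by the total variation bound for Gaussian shifts.

Together, these show that the limit inferior in the theorem is at least $-3/(K+3)-2\bar d/(K+2)$ for this $K$.

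Now let $K=K(\tau)\to\infty$ slowly enough that the validity conditions hold and the uniform approximation errors vanish. Set $\rho_\tau=0$ for the finitely many remaining $\tau$. □
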